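# DOMINANT MODELS: A PROOF BY COUNTING REJECTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Cho and Kasa study a policymaker who updates a model with constant gain, tests it every period, and draws another when it is rejected. Their main theorem says that the model with the largest large deviation rate is used almost all the time. This paper proves the theorem by counting rejections, without a large deviation principle, an exit time theorem or an invariant distribution. The proof covers conditionally linear data with Gaussian or other sub-Gaussian shocks. It uses the original compactness and global stability conditions, and adds the condition that the data do not explode. The original statement needs three corrections: the gain must tend to zero, the largest rate must be strictly largest, and rates must be measured over long horizons at a threshold where the largest does not jump.

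JEL Classification Numbers: C120, D830

## 1. INTRODUCTION

A policymaker who tests and replaces models is hard to analyze for two reasons. The model in use shapes the data on which it is tested. And the events that decide which model prevails are rare, so the usual mean ordinary differential equation (ODE) does not see them.

Cho and Kasa, in "Learning and Model Validation" (CK below), attach to each model the exponential rate at which its rejection probability vanishes near its self-confirming equilibrium. Their Theorem 4.8 asserts that the model with the largest rate takes up almost all the time.[^1] Their argument estimates how long each model lasts. It draws on the large deviation bound of Dupuis and Kushner (1989), the weak convergence theorem of Yin and Krishnamurthy (2005), and the contraction principle and exit time theory in Dembo and Zeitouni (1998).

The proof given here uses none of these results, and none of CK's lemmas. Time spent on a rival model produces rejections. Each rejection has a fair chance of installing the best model at its equilibrium. But that model cannot be installed more often than it is removed, which is very seldom. So rejections are rare, and the rivals are rarely in use. The count needs one fact about learning: a model that is not rejected soon returns to its equilibrium. I prove this directly from the recursion.

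The result is CK's theorem with the corrections explained in Section 2. It gives an almost sure exponential bound on each rival's share of time. It allows any test based on a discounted average of a nonnegative statistic. Section 3 makes explicit some conventions and regularity conditions that CK leave open, and adds one substantive condition, that the data do not explode. Section 4.4 shows that this condition cannot be deleted.

The ingredients have earlier sources. Ellison (2000) establishes long-run selection in evolutionary games by comparing the difficulty of leaving a set with that of entering it, and the count below follows that idea. Tracing an escape back to a recent visit to equilibrium, while ruling out long absences, comes from Freidlin and Wentzell (1998). The return estimate combines the Poisson equation method of Benveniste, Métivier, and Priouret (1990) with the pathwise approach of Kushner and Clark (1978). Benaïm and Weibull (2003) use similar exponential bounds to study visitation rates. Williams (2019) characterizes escape rates by a control problem, which is not attempted here. The contribution is to arrange the proof so that no duration has to be estimated.

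Section 2 illustrates the count. Section 3 sets out the framework, and Section 4 contains the proof. Section 5 applies the theorem to the Phillips curve, and Section 6 concludes.

[^1]: Numbering and comparisons refer to the working paper. A revised version appeared as Cho and Kasa (2015). I have not examined the proof in that version.

## 2. AN EXAMPLE

Suppose there are two models. With gain $\eta$, model $i$ is rejected with probability $e^{-S_i/\eta}$ in each period of use, where $0<S_i<\infty$. After a rejection, model $i$ is drawn with probability $\pi^i>0$. Switches in the two directions alternate, so the long-run shares of time $f_1,f_2$ satisfy

$$f_2\,e^{-S_2/\eta}\,\pi^1=f_1\,e^{-S_1/\eta}\,\pi^2. \tag{2.1}$$

If $S_1>S_2$, then $f_2\to0$ as $\eta\to0$. The general proof replaces (2.1) by an inequality.

The example also shows how CK's theorem has to be read. As printed, it gives share one, at a fixed gain, to a model whose rate is weakly largest. But both shares in (2.1) are positive at any fixed gain, and neither vanishes with $\eta$ if $S_1=S_2$.

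The third correction concerns the rate, which CK measure over $T/\eta$ periods. Consider a model whose test statistic, $n$ periods after adoption, equals $g(1-(1-\eta)^n)$. It is rejected when this exceeds $\bar\theta$.

- If $g=2\bar\theta$, its rate is infinite for $T<\log2$, yet it lasts only $O(1/\eta)$ periods.
- If $g=\bar\theta+\eta$, its rate is infinite for every $T$, yet it lasts only $O(\eta^{-1}\log(1/\eta))$ periods. At any lower threshold its long-horizon rate is zero.

In both cases its share vanishes against either model in (2.1). So the horizon must be long, and thresholds at which the rate jumps must be set aside.

## 3. A GENERAL FRAMEWORK

There are finitely many models. The state at date $n$ consists of the model in use $s_n$, its estimates $\beta_n$, a test statistic $\theta_n\in[0,\bar\theta]$, and a data vector $y_n$. The initial state is arbitrary. Equations (3.2)–(3.4) describe a period that begins with $s_{n-1}=i$ and $\beta_{n-1}=\beta\in\mathcal B^i$.

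### 3.1. Data-Generating Process

Let $y_n$ collect all variables, including the lags used as regressors. Substituting the linear policy rule into CK's data-generating process gives

$$y_n=\mu_i(\beta)+A_i(\beta)y_{n-1}+D_i(\beta)\varepsilon_n. \tag{3.2}$$

**Assumption 3.1.** *The functions $\mu_i,A_i,D_i$ are continuous, and each $A_i(\beta)$ has spectral radius less than one. The shocks are i.i.d. with mean zero and covariance $I$, and $\mathsf E e^{\lambda|\varepsilon_n|^2}<\infty$ for some $\lambda>0$.*

Thus the data have a stationary law when $(i,\beta)$ is held fixed, as in CK. The added condition concerns what happens when $(i,\beta)$ moves. Write $w_n=1+|y_n|^2$ and $\xi_n=1+|\varepsilon_n|^2$.

**Assumption 3.2** (No explosion). *There are constants $C$ and $a\in(0,1)$, independent of the gain and the initial state, such that*

$$w_n\le C\Big(a^{n-t}w_t+\sum_{k=t+1}^n a^{n-k}\xi_k\Big)\qquad\text{for all }t<n.$$

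This holds if the data are uniformly bounded. It also holds if the matrices $A_i(\beta)$ are contractions in a common norm, since then $\|y_n\|^2\le a\|y_{n-1}\|^2+C\xi_n$.

### 3.2. Model Updating

With gain $\eta\in(0,1)$, the estimates become

$$\beta_n=\Pi_i\big[\beta+\eta H_i(\beta,y_n)\big], \tag{3.3}$$

where $\Pi_i$ is Euclidean projection onto $\mathcal B^i$. The vector $\beta$ includes the estimated second moments as well as the regression coefficients, so that the mean ODE is autonomous.

**Assumption 3.3.** *Each $\mathcal B^i$ is compact and convex. Each $H_i(\beta,\cdot)$ is a polynomial of degree at most two, with coefficients continuous in $\beta$.*

Recursive least squares has this form when the moment matrices in $\mathcal B^i$ are positive definite. Let $h_i(\beta)$ be the mean of $H_i(\beta,\cdot)$ under the stationary law for $(i,\beta)$. The next condition is CK's global stability assumption.

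**Assumption 3.4.** *Each $h_i$ is Lipschitz. Solutions of $\dot\beta=h_i(\beta)$ remain in $\mathcal B^i$ and converge to a Lyapunov stable point $\beta^i_e$, the self-confirming equilibrium.*

### 3.3. Model Validation and Selection

The test statistic becomes

$$\theta_n=(1-\eta)\theta_{n-1}+\eta\,G_i(\eta,\beta,y_n), \tag{3.4}$$

where $G_i\ge0$ is any measurable function. This includes CK's Lagrange multiplier and mean squared error statistics.

If (3.4) exceeds the threshold $\bar\theta>0$, there is a *rejection* at date $n$. The statistic $\theta_n$ is then reset to zero, and $(s_n,\beta_n)$ is replaced by the next entry in an i.i.d. list of draws, independent of the shocks. The data are not reset.

**Assumption 3.5.** *For every $i$ and $\delta>0$, a draw has positive probability of giving model $i$ with estimates within $\delta$ of $\beta_e^i$.*

Let $\mathcal F_n$ be the history through date $n$, including any draw. Model $i$'s share of time is

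$$\pi(i,N)=\tfrac1N\,\#\{1\le n\le N:s_n=i\}.$$

### 3.4. Rate Functions

Run model $i$ from $(\beta,y)$, with the statistic at zero and without ever replacing the model. Let $P_i(\beta,y;\vartheta,T)$ be the probability that the statistic exceeds $\vartheta$ within $T/\eta$ periods.

Fix a bound $K=K(\eta)\ge1$ that tends to infinity, however slowly, as $\eta\to0$. Given $\delta>0$, call $(\beta,y)$ *near* for model $i$ if

$$|\beta-\beta_e^i|\le\delta\quad\text{and}\quad 1+|y|^2\le K.$$

A date $n$ is *near* if $(\beta_n,y_n)$ is near for model $s_n$. Put

$$p_i(\delta,T)=\inf_{\text{near}}P_i(\beta,y;\bar\theta,T),\qquad q_i(\delta,T)=\sup_{\text{near}}P_i(\beta,y;\bar\theta-\delta,T).$$

**Definition 3.6.** *The upper and lower rates of model $i$ are*

$$S_i^+=\inf_{\delta,T}\ \limsup_{\eta\to0}\,[-\eta\log p_i(\delta,T)],\qquad S_i^-=\sup_\delta\,\inf_T\ \liminf_{\eta\to0}\,[-\eta\log q_i(\delta,T)].$$

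These numbers always exist in $[0,\infty]$, and involve only rejection probabilities over bounded horizons.

CK's theorem refers to a single rate $S_i^*(\vartheta,T)$, the exponent of the rejection probability around the equilibrium. I read this as the limit of $-\eta\log P_i(\beta,y;\vartheta,T)$, uniform over near states for some radius independent of $T$. When these limits exist, put $S_i(\vartheta)=\lim_{T\to\infty}S_i^*(\vartheta,T)$. Directly from the definitions,

$$S_i^+\le S_i(\bar\theta),\qquad S_i^-\ge S_i(\vartheta)\quad\text{for every }\vartheta<\bar\theta. \tag{3.5}$$

The proof uses only $S_i^\pm$, so it does not need the limits to exist.

## 4. ANALYSIS

Assumptions 3.1–3.5 hold throughout. The letters $C,c$ denote positive constants that may change from line to line. They do not depend on $\eta$ or on the history.

### 4.1. Long-Run Frequencies

For events $E_n$, write $\operatorname{fr}(E)=\limsup_N N^{-1}\sum_{n\le N}\mathbf 1_{E_n}$. If $E_n\in\mathcal F_{n+k}$ for a fixed $k$, then

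$$\frac1N\sum_{n\le N}\big[\mathbf 1_{E_n}-\mathsf P(E_n\mid\mathcal F_n)\big]\to0\quad\text{almost surely}. \tag{4.6}$$

Indeed, along each residue class modulo $k$ the terms are bounded martingale differences. The same holds for any other filtration.

Next we dispose of very large data. Call a date $t$ *tame* if $w_t\le\eta^{-2}$. Let $r=O(\log(1/\eta))$ be the least integer with $a^r\le\eta^2$. By Assumption 3.2, there is a constant $C_0$ such that

$$w_n\le C_0\sum_{k=t+1}^na^{n-k}\xi_k\qquad\text{if $t$ is tame and }n\ge t+r. \tag{4.7}$$

From any initial state, the same bound holds with $t=0$ for all large $n$.

Extend the shocks to all integer dates, and put $W_n=C_0\sum_{k\ge0}a^k\xi_{n-k}$. This is a multiple of a weighted average of the $\xi_k$, so it has a finite exponential moment by Jensen's inequality. Hence

$$\omega:=\mathsf P(W_0>\eta^{-2})\le Ce^{-c/\eta^2}.$$

By (4.7), given the history at a tame date $t$, each date $n\ge t+r$ fails to be tame with probability at most $\omega$. By the ergodic theorem applied to $W_n$, we also have $\operatorname{fr}(\text{not tame})\le\omega$ almost surely.

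### 4.2. Return to Equilibrium

**Proposition 4.1.** *For each $\delta>0$ there are $c,T_0>0$ such that the following holds for small $\eta$, with $\ell=r+\lceil T_0/\eta\rceil$. At any tame date $t$, with conditional probability at least $1-e^{-c/\eta}$, either $(t,t+\ell]$ contains a rejection, or it contains a near date and $|\beta_{t+\ell}-\beta_e^{s_t}|\le\delta$.*

*Proof.* By stability and compactness, choose $T_0>1$ so that every solution of every model's ODE is within $\delta/2$ of its equilibrium from time $T_0-1$ on. Take $t=0$ and drop the model index.

*Step 1: an identity.* For fixed $\beta$, let $Qf(y)=\mathsf Ef(\mu+Ay+D\varepsilon)$. Since $A^k\to0$, we have $Q^k\to0$ on the finite-dimensional space of polynomials of degree at most two, taken modulo constants. So $I-Q$ is invertible there. Hence there is such a polynomial $v$, continuous in $\beta$, for which $H(\beta,\cdot)-(v-Qv)$ is constant. Integrating against the stationary law shows that the constant is $h(\beta)$.

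While the model is in use, with $\beta=\beta_{n-1}$, this gives

$$H(\beta,y_n)-h(\beta)=[v(y_n)-Qv(y_{n-1})]+[Qv(y_{n-1})-Qv(y_n)]=\Gamma(\beta)Z_n. \tag{4.8}$$

Here $\Gamma$ is a continuous matrix function, and $Z_n$ lists the entries of

$$\varepsilon_n,\qquad \varepsilon_n\varepsilon_n'-I,\qquad y_{n-1}\varepsilon_n',\qquad y_n-y_{n-1},\qquad y_ny_n'-y_{n-1}y_{n-1}'.$$

The first three groups come from expanding the first bracket, and the last two from the second.

*Step 2: the partial sums of $Z_n$ are small.* Fix $\gamma\in(0,1)$ and take $\eta\le\gamma$. Below, $c$ may depend on $\gamma$, but $C$ does not. Because the shocks are sub-Gaussian, any entry $X_n$ of the first three groups satisfies

$$\mathsf E[e^{uX_n}\mid\mathcal F_{n-1}]\le e^{Cu^2\sigma_n}\qquad\text{for small }|u|,$$

where $\sigma_n=1$ for the first two groups and $\sigma_n=w_{n-1}$ for the third. So $\exp(u\sum X_k-Cu^2\sum\sigma_k)$ is a supermartingale. For sums from any fixed starting date up to $\ell$, its maximal inequality gives, with $u>0$ small,

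$$\mathsf P\Big(\max_n\eta\Big|\sum_{k\le n}X_k\Big|>\gamma,\ \ \eta\sum_{k\le\ell}\sigma_k\le C\Big)\le2e^{(-u\gamma+C'u^2)/\eta}\le 2e^{-c/\eta}. \tag{4.9}$$

Apply (4.9) to the first two groups, summing from date $1$. Outside the exceptional events, $\eta\xi_n\le C\gamma$ for $1\le n\le\ell$, and $\eta\sum_{n=1}^{\ell}\xi_n\le C$. Then (4.7) gives

$$\eta\max_{r\le n\le\ell}w_n\le C\gamma,\qquad \eta\sum_{n=r}^{\ell}w_n\le C. \tag{4.10}$$

Now (4.9) applies to the third group, summing from date $r+1$. The last two groups telescope, and (4.10) bounds what remains. So with probability at least $1-e^{-c/\eta}$ we have (4.10) and

$$\max_{n\le\ell}\ \eta\Big|\sum_{k=r+1}^nZ_k\Big|\le C\gamma,\qquad\eta\sum_{k=r+1}^\ell|Z_k|\le C. \tag{4.11}$$

*Step 3: comparison with the ODE.* Suppose that (4.10) and (4.11) hold and that no rejection occurs in $(0,\ell]$. Let $b_n$ be the ODE solution started at $\beta_r$, evaluated at time $(n-r)\eta$, and put $d_n=\beta_n-b_n$. Then $b_n-b_{n-1}=\eta h(b_{n-1})+O(\eta^2)$. Projection does not increase the distance to $b_n\in\mathcal B$, and $|H(\beta,y_n)|\le Cw_n$. So (4.8) yields

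$$|d_n|^2-|d_{n-1}|^2\le C\eta|d_{n-1}|^2+2\eta\,d_{n-1}'\Gamma(\beta_{n-1})Z_n+C\eta^2w_n^2.$$

Sum from $r+1$. The last terms total at most $C\gamma$, by (4.10).

For the middle terms, take $\alpha\in(0,1)$ and approximate $\Gamma$ uniformly within $\alpha$ by a function $\tilde\Gamma$ with Lipschitz constant $\Lambda\ge1$. By (4.11), this changes their sum by at most $C\alpha$. The weights $d_n'\tilde\Gamma(\beta_n)$ are bounded, and their total variation is at most $C\Lambda\eta\sum w_n\le C\Lambda$. Summation by parts and (4.11) therefore bound the new sum by $C\Lambda\gamma$.

Gronwall's inequality now gives $|d_n|^2\le C(\alpha+\Lambda\gamma)$ for $r\le n\le\ell$, with $C$ independent of $\alpha$ and $\gamma$. Choose $\alpha$, and then $\gamma$, to make this at most $\delta^2/4$. Then $|\beta_n-\beta_e|\le\delta$ whenever $r+(T_0-1)/\eta\le n\le\ell$. There are at least $1/\eta$ such dates. By (4.10), one of them has $w_n\le C\le K$, and is therefore near. □

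**Corollary 4.2.** *Fix $\delta,M>0$. For every large $T$, and then all small $\eta$, the following holds with $L=\lfloor T/\eta\rfloor$. At any tame date $t$, the conditional probability that $(t,t+L]$ contains neither a rejection nor a near date is at most $e^{-M/\eta}$.*

*Proof.* Choose $k$ with $kc>M$, and $T$ large enough that $L\ge k\ell$. Apply Proposition 4.1 to $k$ consecutive blocks of length $\ell$. Each block starts at a tame date except with probability $\omega$. So the probability in question is at most $e^{-kc/\eta}+k\omega$. □

### 4.3. Counting Rejections

Fix models $i,j$ and numbers $\delta,M>0$. Take $T$ large enough for Corollary 4.2 and for $(1-\eta)^L\bar\theta\le\delta$. Take $\eta$ small, so that in particular $r\le L$. All frequency bounds below hold almost surely.

A *spell* runs from one rejection date $t_0$ to the next one, $n$. It occupies the dates $t_0\le t<n$ and has length $n-t_0$, which may be infinite. Call a spell *good* if it uses model $i$ and either starts at a near date or has length at least $2L$. Let $\operatorname{fr}(\text{good})$ be the frequency of dates at which a good spell starts.

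First, using model $j$ produces rejections.

**Lemma 4.3.** *If $p_j(\delta,T)>0$, then*

$$\operatorname{fr}(s_n=j)\le\omega+\frac{4L}{p_j(\delta,T)}\operatorname{fr}(\text{rejection}).$$

*Proof.* Let $n$ be tame, with $s_n=j$. By Corollary 4.2, a rejection or a near date occurs within $L$ periods with probability at least $1/2$. If a near date comes first, a rejection follows within $L$ more periods with probability at least $p_j(\delta,T)$, because starting the statistic above zero only hastens rejection.

So $(n,n+2L]$ contains a rejection with conditional probability at least $p_j(\delta,T)/2$. Each rejection lies in at most $2L$ such intervals. Apply (4.6). □

Second, rejections produce good spells.

**Lemma 4.4.** *As $\eta\to0$,*

$$\operatorname{fr}(\text{rejection})\le\omega+e^{o(1/\eta)}\operatorname{fr}(\text{good}),$$

*where the factor $e^{o(1/\eta)}$ is deterministic.*

*Proof.* Consider a rejection at a tame date $n$, and condition on the history just before the draw. Suppose that the next $r+2$ draws all give model $i$ with estimates within $\delta$ of $\beta_e^i$, and that the next $3L$ shocks all have $\xi_k\le(1-a)K/C_0$. With $\kappa>0$ the probability in Assumption 3.5, this event has probability

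$$\kappa^{r+2}\,\mathsf P\big(\xi_1\le(1-a)K/C_0\big)^{3L}=e^{-o(1/\eta)},$$

since $r=o(1/\eta)$ and $K\to\infty$.

On this event, (4.7) gives $w_k\le K$ for $n+r\le k\le n+3L$. At most $r+1$ draws are used at dates $n,\dots,n+r$, so $s_{n+r}=i$. If the following $2L$ periods contain no rejection, the current spell is good. Otherwise the first such rejection starts a spell of model $i$ at a near date. In either case a good spell starts in $[n,n+3L]$.

Each start lies in at most $3L+1$ such intervals, and whether a spell is good is known $2L$ periods after it starts. Apply (4.6) with the histories just before the draws. □

Third, good spells seldom end, and so they seldom start.

**Lemma 4.5.** $\operatorname{fr}(\text{good})\le q_i(\delta,2T)+e^{-M/\eta}+\omega$.

*Proof.* I claim that every good spell that ends occupies a date $t$ of one of two kinds.

(a) The date $t$ is near and $s_t=i$. Moreover, model $i$, run from $(\beta_t,y_t)$ on the actual shocks with its statistic restarted at zero, crosses $\bar\theta-\delta$ within $2L$ periods.

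(b) The interval $(t,t+L]$ contains neither a rejection nor a near date.

If the spell is shorter than $2L$, its first date is of kind (a). Otherwise, let it end at date $n$. If $(n-2L,n-L]$ contains no near date, then $n-2L$ is of kind (b). If it contains a near date $t$, then $\theta_t$ contributes at most $(1-\eta)^L\bar\theta\le\delta$ to the statistic at date $n$. That statistic exceeds $\bar\theta$, so $t$ is of kind (a). This proves the claim.

Different spells occupy different dates, and all but at most one of the spells begun by date $N$ have ended by then. By (4.6), dates of kind (a) have frequency at most $q_i(\delta,2T)$. By (4.6) and Corollary 4.2, dates of kind (b) have frequency at most $e^{-M/\eta}+\omega$. □

Chaining the three inequalities gives the main result.

**Theorem 4.6.** *Let Assumptions 3.1–3.5 hold. Suppose that $S_i^->S_j^+$, and let $0<\Delta<S_i^--S_j^+$. Then for all small $\eta$, from every initial state,*

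$$\limsup_{N\to\infty}\pi(j,N)\le e^{-\Delta/\eta}\quad\text{almost surely}.$$

*In particular, if $S_{i^*}^->S_j^+$ for every $j\ne i^*$, then*

$$\lim_{\eta\to0}\ \liminf_{N\to\infty}\ \pi(i^*,N)=1. \tag{4.12}$$

*This remains true if one counts only dates at which $\beta_n$ lies in a given neighborhood of $\beta_e^{i^*}$.*

*Proof.* Choose $S_j^+<M'<M<S_i^-$ with $M-M'>\Delta$. Decreasing $\delta$ raises $p_j$ and lowers $q_i$, and increasing $T$ raises $p_j$. So by Definition 3.6 we can take $\delta$ small, and then $T$ as large as required above, such that for all small $\eta$,

$$p_j(\delta,T)\ge e^{-M'/\eta},\qquad q_i(\delta,2T)\le e^{-M/\eta}.$$

Lemmas 4.4 and 4.5 give $\operatorname{fr}(\text{rejection})\le e^{-(M-o(1))/\eta}$. Lemma 4.3 then gives

$$\operatorname{fr}(s_n=j)\le e^{-(M-M'-o(1))/\eta},$$

which proves the first assertion. Summing over $j\ne i^*$ proves (4.12).

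Finally, for any radius $\delta$, Proposition 4.1 and (4.6) give

$$\operatorname{fr}\big(|\beta_n-\beta_e^{s_n}|>\delta\big)\le\omega+e^{-c/\eta}+\ell\operatorname{fr}(\text{rejection}),$$

and the right side tends to zero with $\eta$. □

In terms of CK's own rates, this is the corrected form of their Theorem 4.8.

**Corollary 4.7.** *Let Assumptions 3.1–3.5 hold, and let the models have rate functions $S_i(\cdot)$ as in Section 3.4. Suppose that $S_{i^*}(\bar\theta)>S_j(\bar\theta)$ for all $j\ne i^*$. Then (4.12) holds provided $S_{i^*}$ is left-continuous at $\bar\theta$, which is the case at all but countably many thresholds.*

*Proof.* By (3.5), $S_{i^*}^-\ge S_{i^*}(\bar\theta)>S_j(\bar\theta)\ge S_j^+$. The function $S_{i^*}$ is nondecreasing, so it has at most countably many jumps. □

### 4.4. Discussion

Assumption 3.2 cannot be deleted from Theorem 4.6, because switching between stable models can be explosive. Take two equally likely models with nothing to estimate, standard Gaussian shocks, $\mu_i=0$, $D_i=I$, and

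$$A_1=\begin{pmatrix}1/2&8\\0&1/2\end{pmatrix},\qquad A_2=A_1'.$$

Choose the $G_i$ so that model 2 is always rejected at once, while model 1 is rejected exactly when $|y_n|>1/\eta$. Then $S_2^+=0$. With $K\le1/\eta$, Gaussian tail bounds give $S_1^-=\infty$.

Suppose first that a model is drawn every period. The upper left entries of the four products $A_iA_j$ are $1/4,1/4,1/4$ and $257/4$, whose logarithms have positive mean. The matrices are nonnegative, so by the strong law the upper left entry of the running product grows exponentially. Given the draws, the first coordinate of $y_n$ is therefore Gaussian with exponentially growing variance. The Borel–Cantelli lemma gives $|y_n|\to\infty$.

It follows that, from a set of starting points of positive Lebesgue measure, $|y_n|$ stays above $1/\eta$ forever with positive probability. On such paths the actual system also draws every period. Its first observation has a positive density. So for every $\eta$ there is positive probability that each model gets share $1/2$.

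## 5. ANOTHER EXAMPLE

CK compare a statistical Phillips curve with a vertical one in the economy of Sargent (1999). Their ranking can be checked directly from Definition 3.6 when the threshold is high enough.

Let inflation and unemployment be

$$z_n=z_i^*(\beta)+\sigma_2\varepsilon_{2n},\qquad u_n=\bar u-\sigma_2\varepsilon_{2n}+\sigma_1\varepsilon_{1n},$$

with independent standard Gaussian shocks, $\sigma_1,\sigma_2>0$, and a continuous inflation target $z_i^*$. Assumptions 3.1 and 3.2 hold because $A_i=0$. Maintain Assumptions 3.3–3.5.

Model 1 regresses $u_n$ on $\phi_n=1$, and model 2 regresses it on $\phi_n=(1,z_n)'$. Both use the Lagrange multiplier term $G=e_n^2\,\phi_n'R^{-1}\phi_n/\hat\sigma^2$, where $e_n$ is the residual. The estimates $R$ and $\hat\sigma^2$ are components of $\beta$, and are positive definite throughout $\mathcal B^i$.

For model 1, compactness gives $G\le C_1\xi_n$ for some constant $C_1$. Let $\psi(u)=\log\mathsf Ee^{uC_1\xi_1}$. Starting from $\theta_0=0$, convexity gives, for small $u>0$,

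$$\log\mathsf Ee^{u\theta_n/\eta}\le\sum_{k\ge0}\psi\big(u(1-\eta)^k\big)\le\psi(u)/\eta.$$

Hence $q_1(\delta,T)\le(T/\eta)\,e^{-[u(\bar\theta-\delta)-\psi(u)]/\eta}$. Since $\psi'(0)=3C_1$, we get $S_1^->0$ whenever $\bar\theta>3C_1$.

For model 2, compactness gives $G\ge c\,e_n^2z_n^2$. Choose $k$ large, and then $k'$ large relative to $k$. From any state, the event

$$k\eta^{-1/4}\le\varepsilon_{2n}\le2k\eta^{-1/4},\qquad\varepsilon_{1n}\ge k'\eta^{-1/4}$$

makes $\eta G>\bar\theta$, and so causes an immediate rejection. Its probability is at least $e^{-C/\sqrt\eta}$, so $S_2^+=0$.

By Theorem 4.6, the vertical Phillips curve dominates when $\bar\theta>3C_1$. The calculation also shows that a positive rate, which CK's Corollary 4.2 asserts for every model, can fail with Gaussian regressors. Theorem 4.6 allows the rivals to have rate zero.

## 6. CONCLUDING REMARKS

Under Assumptions 3.1–3.5, a strict gap in rejection rates implies dominance through one return estimate and three counting inequalities. Large deviation theory remains the natural tool for showing that upper and lower rates agree and for computing them. It is not needed to pass from rates to long-run model use. The argument does not rank models with equal rates, and (2.1) shows that their shares can depend on the selection probabilities.

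## REFERENCES

Benaïm, M., and J. W. Weibull (2003): "Deterministic Approximation of Stochastic Evolution in Games," *Econometrica*, 71, 873–903.

Benveniste, A., M. Métivier, and P. Priouret (1990): *Adaptive Algorithms and Stochastic Approximations*. Springer.

Cho, I.-K., and K. Kasa: "Learning and Model Validation," working paper. Cited as CK.

Cho, I.-K., and K. Kasa (2015): "Learning and Model Validation," *Review of Economic Studies*, 82, 45–82.

Dembo, A., and O. Zeitouni (1998): *Large Deviations Techniques and Applications*. Springer, 2nd edn.

Dupuis, P., and H. J. Kushner (1989): "Stochastic Approximation and Large Deviations: Upper Bounds and w.p.1 Convergence," *SIAM Journal on Control and Optimization*, 27, 1108–1135.

Ellison, G. (2000): "Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution," *Review of Economic Studies*, 67, 17–45.

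Freidlin, M. I., and A. D. Wentzell (1998): *Random Perturbations of Dynamical Systems*. Springer, 2nd edn.

Kushner, H. J., and D. S. Clark (1978): *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

Sargent, T. J. (1999): *The Conquest of American Inflation*. Princeton University Press.

Williams, N. (2019): "Escape Dynamics in Learning Models," *Review of Economic Studies*, 86, 882–912.

Yin, G. G., and V. Krishnamurthy (2005): "LMS Algorithms for Tracking Slow Markov Chains With Applications to Hidden Markov Estimation and Adaptive Multiuser Detection," *IEEE Transactions on Information Theory*, 51, 2475–2491.
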